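# Variation of Viscosity Paths for Weak Contractions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the implicit viscosity method for a hierarchical variational inequality can oscillate before it converges. The data are a weak contraction $f$ with comparison function $\psi$ on an $m$-dimensional Hadamard manifold, and a monotone vector field with a zero and everywhere defined resolvents. We first bound the number of $\varepsilon$-jumps of the path in terms of $\psi$ and one initial distance, independently of dimension and curvature. For contractions the bound is polynomial in $1/\varepsilon$. We then show that negative curvature removes the influence of $\psi$ on the tail of the path. If the curvature is at most $-\kappa^2<0$ and $f$ moves the solution by $\delta>0$, then a tail has finite $p$-variation whenever $p>\min\{m+1,\pi/\arctan\sinh\kappa\delta\}$. The second number is the best bound independent of $m$. In the Euclidean plane, the $p$-variation can be infinite for every $p$. For contractions, we also treat the explicit method with a constant step and weights $n^{-\sigma}$, $0<\sigma<1$.

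**Key Words and Phrases:** Hierarchical variational inequalities, viscosity methods, weak contractions, Hadamard manifolds, $p$-variation, metastability.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 49J40, 53C20, 26A45.

## 1. Introduction

The viscosity method of Moudafi [14] uses a contraction to select one solution of a fixed point problem. Ansari, Babu and Zeeshan [2] studied it for a monotone vector field $A$ on a Hadamard manifold and a weak contraction $f$ in the sense of [1]. Their implicit method is the path $y_\lambda=J^A_\lambda(f(y_\lambda))$. It converges, as $\lambda\to\infty$, to the solution $\bar x$ of a variational inequality over $A^{-1}(\mathbf 0)$.

For constant $f$, a Pythagorean inequality going back to Halpern [9] shows that the path has finite $2$-variation. Kohlenbach's rate of metastability for Browder's theorem [10] rests on this inequality. The length can nevertheless be infinite, as shown by Torralba [18] and by Bolte and Pauwels [5]. For nonconstant $f$, the closest work is that of Kohlenbach and Pinto [11]. They made a reduction of Suzuki [17] quantitative, and so converted rates of metastability for constant $f$ into rates for Rakotch contractions in general hyperbolic metric spaces.

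The purpose of this paper is to find out how rough the path can be, and whether curvature affects the answer. We assume that $A$ has a zero and everywhere defined resolvents, and prove the following.

(a) The number of $\varepsilon$-jumps has an explicit bound, valid on all Hadamard manifolds, which depends only on $\varepsilon$, the comparison function and a bound on $d(z,f(z))$ for one zero $z$. It is polynomial in $1/\varepsilon$ for contractions (Theorem 4.1).

(b) Let the weak contraction $f$ be $k$-Lipschitz, where $k=1$ is allowed. Suppose that the curvature is at most $-\kappa^2\le0$, that $\delta=d(\bar x,f(\bar x))>0$, and that $k<1$ or $\kappa>0$. In dimension $m$, a tail of the path has finite $p$-variation whenever
$$p>\min\Big\{m+1,\ \frac{\pi}{\arccos(k/\cosh\kappa\delta)}\Big\}$$
(Theorem 4.4).

(c) For $k>0$, no smaller function of $k,\kappa,\delta$ works in all dimensions, even in constant curvature (Theorem 6.3). In the excluded case $k=1$, $\kappa=0$, no finite exponent works, even in the plane (Example 6.4).

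We do not claim that the bound in (a), or the number $m+1$ in (b), is optimal.

Section 2 collects the tools, and Section 3 states the problem precisely. Sections 4 and 5 treat the implicit and the explicit method. The examples are constructed in Section 6.

## 2. Preliminaries

### 2.1. Tools from Riemannian geometry

Throughout, $\mathbb M$ is a Hadamard manifold of finite dimension $m\ge1$, and $c(x,w)=\frac12d^2(x,w)$. We use the following standard facts [16]. The function $c$ is smooth, its gradient in $w$ is $-\exp_w^{-1}x$, and
$$c(x,w')\ge c(x,w)+c(w,w')-\langle\exp_w^{-1}x,\exp_w^{-1}w'\rangle.\tag{2.1}$$
Each map $\exp_w^{-1}$ is $1$-Lipschitz. Integrating the gradient of $c(x,\cdot)-c(x',\cdot)$ along a geodesic therefore gives
$$|c(x,w')-c(x,w)-c(x',w')+c(x',w)|\le d(x,x')\,d(w,w').\tag{2.2}$$

For $\kappa\ge0$ and $\delta>0$, put
$$h=\kappa\delta\coth\kappa\delta,\qquad \tau=\kappa\delta/\sinh\kappa\delta,$$
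with $h=\tau=1$ if $\kappa=0$. Then $\tau\le1\le h$ and $\tau/h=1/\cosh\kappa\delta$. The Gauss lemma and the Rauch and Hessian comparison theorems give the next statement.

**Lemma 2.1.** [16] *Let $q=\exp_x(-\delta e)$ with $\|e\|=1$, and let the sectional curvatures along the segment from $x$ to $q$ be at most $-\kappa^2$. Let $\mathcal P$ be parallel transport from $x$ to $q$, let $H$ be the Hessian of $c(q,\cdot)$ at $x$, and let $T$ be the differential of $\exp_x^{-1}$ at $q$. Then $H$ and $T\mathcal P$ fix $e$ and preserve $e^\perp$. On $e^\perp$ we have $H\ge hI$ and $\|T\mathcal P\|\le\tau$. In constant curvature $-\kappa^2$, we have $H=hI$ and $T\mathcal P=\tau I$ on $e^\perp$.*

### 2.2. Tools from nonlinear analysis

A map $f:\mathbb M\to\mathbb M$ is a *weak contraction* if
$$d(f(x),f(x'))\le d(x,x')-\psi(d(x,x')),$$
where $\psi$ is continuous, nondecreasing and unbounded, $\psi(0)=0$, and $\psi(t)>0$ for $t>0$. Necessarily $\psi(t)\le t$. Such a map has exactly one fixed point [15]. A *$k$-contraction* corresponds to $\psi(t)=(1-k)t$ with $0\le k<1$.

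A set-valued vector field $A$ is *monotone* if $\langle u,\exp_w^{-1}w'\rangle+\langle u',\exp_{w'}^{-1}w\rangle\le0$ for all $u\in A(w)$ and $u'\in A(w')$. Its resolvents are defined by
$$w=J^A_\lambda(x)\iff\exp_w^{-1}x\in\lambda A(w).$$
They are single-valued and nonexpansive, and their fixed points are the zeros of $A$ [12].

**Standing assumption.** The field $A$ is monotone, $A^{-1}(\mathbf 0)\ne\emptyset$, and every $J^A_\lambda$ is defined on all of $\mathbb M$.

This holds for the subdifferential of a convex function $F:\mathbb M\to\mathbb R$ that attains its minimum [7].

**Lemma 2.2.** *Let $0<\lambda<\mu$, $w=J^A_\lambda(x)$ and $w'=J^A_\mu(x')$. Put*
$$d=d(w,w'),\qquad a=\langle\exp_w^{-1}x,\exp_w^{-1}w'\rangle,\qquad b=\langle\exp_{w'}^{-1}x',\exp_{w'}^{-1}w\rangle.$$
*Then*
$$a+b\ge d^2-d\cdot d(x,x'),\qquad a\le-\frac{\lambda}{\mu-\lambda}(a+b),\qquad a+b\le\Big(1-\frac\lambda\mu\Big)b.$$

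*Proof.* Bound $a$ and $b$ from below by (2.1), add, and use (2.2). This gives the first inequality. The other two are rearrangements of $a/\lambda+b/\mu\le0$, which holds by monotonicity. □

## 3. Formulation of the Problem

Let $f$ be a weak contraction. The hierarchical variational inequality of [2] asks for $\bar x\in A^{-1}(\mathbf 0)$ such that
$$\langle\exp_{\bar x}^{-1}f(\bar x),\exp_{\bar x}^{-1}x\rangle\le0,\qquad\forall x\in A^{-1}(\mathbf 0).\tag{3.1}$$
The *viscosity path* $y=(y_\lambda)_{\lambda>0}$ consists of the fixed points of the weak contractions $J_\lambda^A\circ f$. Equivalently,
$$\exp_{y_\lambda}^{-1}f(y_\lambda)\in\lambda A(y_\lambda).\tag{3.2}$$
By (3.2), the second implicit method of [2], $x_t=J^A_\lambda(\exp_{x_t}t\exp_{x_t}^{-1}f(x_t))$, is the reparametrization $x_t=y_{\lambda/t}$. So it suffices to study $y$.

Fix $z\in A^{-1}(\mathbf 0)$ and $R>0$ with $\psi(R)>d(z,f(z))$. In particular, $d(z,f(z))<R$.

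**Lemma 3.1.** *For $0<\lambda<\mu$ the following hold.*

(a) $d(y_\lambda,z)\le R$.

(b) $\langle\exp_{y_\lambda}^{-1}f(y_\lambda),\exp_{y_\lambda}^{-1}y_\mu\rangle\le0$.

(c) $\psi(d(y_\lambda,y_\mu))\le3R\log(\mu/\lambda)$.

*Moreover, as in [2, Theorem 4.2], $y_\lambda$ converges to the unique solution $\bar x$ of (3.1).*

*Proof.* From $d(y_\lambda,z)\le d(f(y_\lambda),z)$ we get $\psi(d(y_\lambda,z))\le d(z,f(z))$, which gives (a). Apply Lemma 2.2 with $x=f(y_\lambda)$ and $x'=f(y_\mu)$. Then $a+b\ge d\psi(d)$ and $b\le3Rd$, which gives (b) and (c).

By (3.2), $y_\lambda$ is the image under $J_1^A$ of a point within $3R/\lambda$ of $y_\lambda$. So every cluster point at infinity is a zero of $A$, and it solves (3.1) by monotonicity. If two solutions are at distance $d$, then adding their inequalities and using (2.1) and (2.2) gives $d\psi(d)\le0$. □

**Definition 3.2.** Let $x$ be a path or a sequence in $\mathbb M$. Its *$p$-variation* is
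$$V_p(x)=\sup_{t_0<\dots<t_n}\sum_{i=1}^n d^p(x_{t_{i-1}},x_{t_i}).$$
Its *number of $\varepsilon$-jumps* $N_\varepsilon(x)$ is the supremum of all $n$ for which there are $s_1<t_1\le s_2<\dots\le s_n<t_n$ with $d(x_{s_i},x_{t_i})\ge\varepsilon$ for all $i$. Its *variation exponent* $\mathfrak p(x)\in[1,\infty]$ is the infimum of the $p\ge1$ for which some tail of $x$ has finite $p$-variation.

Clearly $N_\varepsilon\le\varepsilon^{-p}V_p$. Conversely, if $x$ is bounded and $N_\varepsilon=O(\varepsilon^{-p})$, then sorting increments by dyadic size shows that $V_{p'}<\infty$ for all $p'>p$.

Our problem is to estimate $N_\varepsilon(y)$ and $\mathfrak p(y)$. If $f(\bar x)=\bar x$, the path is constant.

## 4. Implicit Methods

### 4.1. A bound independent of dimension and curvature

**Theorem 4.1.** *Let $f$ be a weak contraction with comparison function $\psi$, and let $R$ be as in Section 3. For $0<\varepsilon\le R$,*
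$$N_\varepsilon(y)\le10^7\,\frac{R^5}{\varepsilon^4\psi(\varepsilon)}\,\exp\Big(7\int_{\varepsilon/8}^R\frac{dr}{\psi(r)}\Big).$$
*In particular, if $f$ is a $k$-contraction, then $N_\varepsilon(y)\le C(k)(R/\varepsilon)^{5+7/(1-k)}$.*

Like [11], we use Picard iteration. We apply it to a whole sequence of points at once, and show that each step increases the roughness of the sequence by at most an absolute factor and an additive constant. For a finite sequence $x=(x_i)$, define
$$[x]^2=\max_{r\ge1}\ \max_{i_0<\dots<i_r}\ \frac1{\sqrt r}\sum_{l=1}^rd^2(x_{i_{l-1}},x_{i_l}).$$

**Lemma 4.2.** *Let $\lambda_{i+1}\ge2\lambda_i>0$ and $w_i=J^A_{\lambda_i}(x_i)$. If $d(x_i,w_j)\le K$ for all $i,j$, then $[w]\le5[x]+K$.*

*Proof.* For $i<j$, put $Z_{ij}=c(x_i,w_j)-c(x_i,w_i)$. Since $\lambda_j\ge2\lambda_i$, Lemma 2.2 gives $a\le\frac14d^2(x_i,x_j)$. Hence, by (2.1),
$$\tfrac12d^2(w_i,w_j)-\tfrac14d^2(x_i,x_j)\le Z_{ij}\le\tfrac12K^2.\tag{4.1}$$
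By (2.2), for $i<j<l$,
$$|Z_{il}-Z_{ij}-Z_{jl}|\le d(x_i,x_j)\,d(w_j,w_l).$$

We now use Young's device of deleting points one at a time [19]. Consider a chain $i_0<\dots<i_r$ with $r\ge2$. By the Cauchy–Schwarz inequality, the $r-1$ products $d(x_{i_{l-1}},x_{i_l})\,d(w_{i_l},w_{i_{l+1}})$ have sum at most $\sqrt{r-1}\,[x][w]$. So some interior index can be deleted while changing $\sum_lZ_{i_{l-1}i_l}$ by at most $[x][w]/\sqrt{r-1}$. Repeating this gives, for every $r\ge1$,
$$\sum_{l=1}^rZ_{i_{l-1}i_l}\le\tfrac12K^2+2\sqrt r\,[x][w].$$
Together with (4.1), this yields $[w]^2\le\frac12[x]^2+K^2+4[x][w]$. Thus $([w]-2[x])^2\le\frac92[x]^2+K^2$, and the claim follows. □

*Proof of Theorem 4.1.* Take $N$ successive $\varepsilon$-jumps. By Lemma 3.1(c), each jump $(s,t)$ satisfies $\log(t/s)\ge\psi(\varepsilon)/(3R)$. Starting with the first, keep every $L$-th jump, where
$$L=1+\lceil3R\log4/\psi(\varepsilon)\rceil\le7R/\psi(\varepsilon).$$
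This leaves $r\ge N/L$ jumps, and each starts at a parameter at least four times the end of its predecessor.

Replace each remaining pair $(s,t)$ by $(s,2t)$ or by $(t,2t)$, choosing one that is an $\varepsilon/2$-jump. The resulting parameters $\lambda_1<\dots<\lambda_{2r}$ satisfy $\lambda_{i+1}\ge2\lambda_i$.

Define $x_i^0=z$ and $x_i^{n+1}=J^A_{\lambda_i}(f(x_i^n))$. For fixed $i$, the errors $e_n=d(x_i^n,y_{\lambda_i})$ satisfy $e_0\le R$ and $e_{n+1}\le e_n-\psi(e_n)$. In particular, $d(x_i^n,z)\le2R$ and $d(f(x_i^n),z)\le3R$. Since $f$ is nonexpansive, Lemma 4.2 gives $[x^{n+1}]\le5[x^n]+5R$. Therefore
$$[x^n]\le5^{n+1}R/4.$$

Let $I=\int_{\varepsilon/8}^Rdt/\psi(t)$. As long as the errors are positive, $\int_{e_{n+1}}^{e_n}dt/\psi(t)\ge1$. So for $n=\lceil I\rceil$ all errors are at most $\varepsilon/8$, and $x^n$ has $r$ jumps of size at least $\varepsilon/4$. It follows that $r(\varepsilon/4)^2\le\sqrt{2r}\,[x^n]^2$, whence
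$$N\le Lr\le\frac{14R}{\psi(\varepsilon)}\Big(\frac{5^{I+2}R}{\varepsilon}\Big)^4.$$
Finally, $14\cdot5^8<10^7$ and $5^4<e^7$. □

**Remark 4.3.** (a) For the function $\psi(t)=t^2/(1+t)$ used in [2], the theorem gives $\log N_\varepsilon(y)\le C(R)/\varepsilon$.

(b) The theorem yields a rate of metastability. Let $(\lambda_n)$ be increasing, let $g:\mathbb N\to\mathbb N$, and put $n_0=1$ and $n_{j+1}=n_j+g(n_j)$. For some $j\le N_\varepsilon(y)$, the points $y_{\lambda_n}$ with $n_j\le n\le n_{j+1}$ are within $\varepsilon$ of each other. For contractions, polynomially many iterations therefore suffice. In comparison, [11, Theorem 3.6] nests the rate for constant $f$ to a depth of order $\log(1/\varepsilon)$. Starting from the rate in [10], this gives $\exp(O(\log^2(1/\varepsilon)))$ iterations.

### 4.2. The variation exponent under a curvature bound

**Theorem 4.4.** *Let $f$ be a weak contraction that is $k$-Lipschitz, $0\le k\le1$, and let $\delta=d(\bar x,f(\bar x))>0$. Suppose that the sectional curvatures along the segment from $\bar x$ to $f(\bar x)$ are at most $-\kappa^2$, where $\kappa\ge0$, and that $k_*:=k/\cosh\kappa\delta<1$. Then*
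$$\mathfrak p(y)\le\min\Big\{m+1,\ \frac{\pi}{\arccos k_*}\Big\}.$$

The proof uses the quantities
$$Z_{st}=c(f(y_s),y_t)-c(f(y_s),y_s),\qquad s\le t.$$
By Lemma 3.1(b) and (2.1),
$$d^2(y_s,y_t)\le2Z_{st}.\tag{4.2}$$
Near $\bar x$, they approximately satisfy Chen's relation for iterated integrals, familiar from rough path theory [13]. We first prove an inequality for arrays of this kind.

**Lemma 4.5.** *Let $0<\nu<1$, $\alpha=\frac2\pi\arccos\nu$ and $0\le\eta\le1-\nu$. Let $u_i,v_i$ $(0\le i\le N)$ be vectors of a Euclidean space, and let $Z_{ij}$ $(i\le j)$ be numbers with $Z_{ii}=0$. Suppose that, for $i\le j\le l$,*
$$\|u_j-u_i\|^2\le2Z_{ij},\qquad\|v_j-v_i\|^2\le2\nu^2Z_{ij},\tag{4.3}$$
$$|Z_{il}-Z_{ij}-Z_{jl}-\langle v_j-v_i,u_l-u_j\rangle|\le\eta\sqrt{Z_{ij}Z_{jl}}.\tag{4.4}$$
*Then, with $C$ depending only on $\nu$,*
$$Z_{ij}\le CZ_{0N}\quad\text{and}\quad\sum_{i=0}^{N-1}Z_{i,i+1}\le C(N^{1-\alpha}+\eta N)Z_{0N}.$$

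*Proof.* The hypotheses give
$$Z_{il}\ge Z_{ij}+Z_{jl}-(2\nu+\eta)\sqrt{Z_{ij}Z_{jl}}\ge\tfrac{1-\nu}2(Z_{ij}+Z_{jl}).$$
Two applications prove the first assertion.

Translate so that $u_N=v_N=0$, put $g_i=Z_{iN}-\langle v_i,u_i\rangle$, and extend $u,v,g$ by zero to $\mathbb Z$. Extend $Z$ to all pairs $i<j$ as follows. If just one index $l$ of the pair lies in $[0,N]$, the value is $Z_{lN}$. If neither does, it is $0$. Then (4.3) holds for all $i<j$.

Consider the difference between $Z_{ij}$ and $g_i-g_j+\langle v_i,u_i-u_j\rangle$. If $0\le i<j<N$, its absolute value is at most $C\eta Z_{0N}$, by (4.4) with $l=N$. If $i<0\le j<N$, it is at most $CZ_{0N}$. In all other cases it vanishes.

Write $(1-\zeta)^\alpha=1-\sum_{n\ge1}w_n\zeta^n$. The $w_n$ are positive, their sum is $1$, and
$$\sum_{n>j}w_n=\prod_{n=1}^j\Big(1-\frac\alpha n\Big)\le(j+1)^{-\alpha}.$$
Set
$$(Lu)_i=\sum_{n\ge1}w_n(u_i-u_{i+n}),\qquad S=\sum_{i<j}w_{j-i}Z_{ij},$$
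$$E(u)=\langle u,Lu\rangle_{\ell^2}=\tfrac12\sum_{i<j}w_{j-i}\|u_j-u_i\|^2.$$
Sum the differences above with weights $w_{j-i}$. The terms containing $g$ cancel, and we obtain
$$S\le\langle v,Lu\rangle_{\ell^2}+C(N^{1-\alpha}+\eta N)Z_{0N}.\tag{4.5}$$

The operator $L$ has Fourier symbol $\ell(\xi)=(1-e^{\mathrm i\xi})^\alpha$, $|\xi|\le\pi$. By concavity of the cosine on $[0,\pi/2]$,
$$\operatorname{Re}\ell=|\ell|\cos\frac{\alpha(\pi-|\xi|)}2\ge|\ell|\Big(\nu+(1-\nu)\frac{|\xi|}\pi\Big)\ge\nu|\ell|+\frac{1-\nu}{2\pi}|1-e^{\mathrm i\xi}|^2.$$
Combine this with $\|\hat u\|\|\hat v\|\le\frac1{2\nu}\|\hat v\|^2+\frac\nu2\|\hat u\|^2$ and Parseval's identity. The result is
$$\langle v,Lu\rangle_{\ell^2}\le\frac{E(v)}{2\nu^2}+\frac{E(u)}2-\frac{1-\nu}{4\pi}\sum_i\|u_{i+1}-u_i\|^2.$$
By (4.3), $E(v)\le\nu^2S$. Hence (4.5) gives
$$\frac{S-E(u)}2+\frac{1-\nu}{4\pi}\sum_i\|u_{i+1}-u_i\|^2\le C(N^{1-\alpha}+\eta N)Z_{0N}.$$
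Again by (4.3),
$$S-E(u)\ge w_1\sum_i\big(Z_{i,i+1}-\tfrac12\|u_{i+1}-u_i\|^2\big)\ge0.$$
The last two displays prove the second assertion. □

Curvature improves the Lipschitz constant only in directions orthogonal to the segment from $\bar x$ to $f(\bar x)$. In the next lemma, the remaining direction is controlled by the sign in Lemma 3.1(b).

**Lemma 4.6.** *Under the hypotheses of Theorem 4.4, let $k_*<\nu<1$ and $\eta>0$. There are $\Lambda>0$ and vectors $u_s,v_s\in T_{\bar x}\mathbb M$ such that $u$, $v$ and $(Z_{st})$ satisfy (4.3) and (4.4) for all parameters $\Lambda\le r\le s\le t$.*

*Proof.* Let $q=f(\bar x)$, and take $e,H,T$ from Lemma 2.1 with $x=\bar x$. Use the normal coordinates
$$X_s=\exp_{\bar x}^{-1}y_s,\qquad Y_s=\exp_q^{-1}f(y_s).$$
All $o$-terms below are uniform in $\Lambda\le r\le s\le t$ as $\Lambda\to\infty$. Write $d=d(y_s,y_t)$ and $\Delta=X_t-X_s$. Then $\|\Delta\|=(1+o(1))d$ and $\|Y_t-Y_s\|\le kd$.

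The mixed second derivative of $c$ at $(q,\bar x)$ is $-\langle T\cdot,\cdot\rangle$. Integrating the mixed derivative over a product of coordinate segments gives
$$Z_{rt}-Z_{rs}-Z_{st}=\langle T(Y_s-Y_r),X_t-X_s\rangle+o(1)\,d(y_r,y_s)\,d(y_s,y_t).\tag{4.6}$$

Taylor's formula along the geodesic from $y_s$ to $y_t$ gives
$$2Z_{st}=2\zeta+\langle H\Delta,\Delta\rangle+o(d^2),\qquad\zeta:=-\langle\exp_{y_s}^{-1}f(y_s),\exp_{y_s}^{-1}y_t\rangle.$$
Here $\zeta=\delta\langle\Delta,e\rangle+o(d)$. Also $\zeta\ge0$ by Lemma 3.1(b), and $\zeta=o(1)$. So, for large $\Lambda$,
$$2\zeta\ge\frac{h}{\tau^2\delta^2}\zeta^2=\frac h{\tau^2}\langle\Delta,e\rangle^2+o(d^2).$$
Let $Q$ act as $h/\tau^2$ on $\mathbb Re$ and as $h$ on $e^\perp$. Lemma 2.1 now yields
$$2Z_{st}\ge(1-o(1))\langle Q\Delta,\Delta\rangle\ge(1-o(1))hd^2,\qquad\|Q^{-1/2}T\|\le\tau/\sqrt h.\tag{4.7}$$

Choose $\omega\in(k_*/\nu,1)$ and put
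$$u_s=\omega Q^{1/2}X_s,\qquad v_s=\omega^{-1}Q^{-1/2}TY_s.$$
By (4.7) and $k\tau/h=k_*$,
$$\|u_t-u_s\|^2\le(\omega^2+o(1))\,2Z_{st},\qquad\|v_t-v_s\|^2\le(k_*^2\omega^{-2}+o(1))\,2Z_{st}.$$
This is (4.3) for large $\Lambda$. The inner product in (4.6) equals $\langle v_s-v_r,u_t-u_s\rangle$, so (4.4) follows from (4.6) and (4.2). □

*Proof of Theorem 4.4.* Fix $\nu\in(k_*,1)$ and $0<\beta<\alpha=\frac2\pi\arccos\nu$. With $C$ from Lemma 4.5, choose $N\ge2$ such that $2CN^{1-\alpha}\le N^{1-\beta}$. Take $\Lambda$ from Lemma 4.6 for $\eta=\min\{N^{-\alpha},1-\nu\}$. Then every chain $\Lambda\le t_0\le\dots\le t_N$ satisfies
$$\sum_iZ_{t_it_{i+1}}\le N^{1-\beta}Z_{t_0t_N}.$$
Group the steps of a longer chain into blocks of $N$ and use induction. For a chain with $N^j$ steps, the sum is then at most $N^{j(1-\beta)}\sup Z$.

Suppose that $y|_{[\Lambda,\infty)}$ has $n$ successive $\varepsilon$-jumps $(s_i,t_i)$. Repeating points if necessary, include them in a chain with $N^j\le2nN$ steps. By (4.2),
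$$n\varepsilon^2\le2(2nN)^{1-\beta}\sup Z.$$
Thus $n=O(\varepsilon^{-2/\beta})$, and $\mathfrak p(y)\le2/\beta$. Letting $\beta\uparrow\alpha$ and then $\nu\downarrow k_*$ gives $\mathfrak p(y)\le\pi/\arccos k_*$.

For the other bound, keep the same jumps. By (4.2) and the first assertion of Lemma 4.5, there is $\gamma=\gamma(\nu)>0$ such that $Z_{s_is_j}\ge2\gamma^2\varepsilon^2$ whenever $i<j$. Since the image of the path is bounded, it can be split into $O(\varepsilon^{-m})$ sets of diameter at most $\gamma\varepsilon$.

Fix one of these sets and a point $x$ in it. If the set contains $y_{s_i}$ and $y_{s_j}$ with $i<j$, then (2.2) gives
$$c(f(x),y_{s_j})-c(f(x),y_{s_i})\ge Z_{s_is_j}-\gamma^2\varepsilon^2\ge\gamma^2\varepsilon^2.$$
The function $c(f(x),\cdot)$ varies by $O(\varepsilon)$ on the set, so the set contains $y_{s_i}$ for only $O(1/\varepsilon)$ indices $i$. Hence $n=O(\varepsilon^{-m-1})$, and $\mathfrak p(y)\le m+1$. □

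Every weak contraction is $1$-Lipschitz, and $\arccos(1/\cosh t)=\arctan\sinh t$. This gives the following special case.

**Corollary 4.7.** *If $\mathbb M$ has negative sectional curvature, then $\mathfrak p(y)\le m+1$ for every weak contraction $f$. If the curvature is at most $-\kappa^2<0$ and $\delta=d(\bar x,f(\bar x))>0$, then also $\mathfrak p(y)\le\pi/\arctan\sinh\kappa\delta$.*

## 5. Explicit Methods

Fix $\lambda>0$ and $0<\sigma<1$. We consider the following instance of [2, Algorithm 5.1]:
$$x_{n+1}=T_n(x_n),\qquad T_n(x)=J^A_\lambda\big(\exp_xn^{-\sigma}\exp_x^{-1}f(x)\big).\tag{5.1}$$

**Theorem 5.1.** *Let $f$ be a $k$-contraction, let $(1-k)R>d(z,f(z))$, and let $d(x_1,z)\le R$. Then the sequence $x$ generated by (5.1) satisfies $\mathfrak p(x)=\mathfrak p(y)$ and*
$$N_\varepsilon(x)\le C(k,\sigma)(R/\varepsilon)^{5+7/(1-k)},\qquad0<\varepsilon\le R.$$

*Proof.* The closed ball of radius $R$ about $z$ is invariant under $f$ and under $T_n$. By convexity of the distance, $T_n$ is a contraction with constant $1-(1-k)n^{-\sigma}$. Its fixed point is $y_{\mu_n}$, where $\mu_n=\lambda n^\sigma$.

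Put $e_n=d(x_n,y_{\mu_n})$ and $d_n=d(x_{n+1},x_n)$. Using Lemma 3.1(c) for the first inequality, we get
$$e_{n+1}\le\big(1-(1-k)n^{-\sigma}\big)e_n+\frac{3R}{(1-k)n},$$
$$d_{n+1}\le\big(1-(1-k)(n+1)^{-\sigma}\big)d_n+2Rn^{-1-\sigma}.$$
Since $\sigma<1$, induction gives $e_n\le CRn^{\sigma-1}$ and $d_n\le CR/n$, where $C=C(k,\sigma)$. This is a case of Chung's lemma [6].

Consequently, there is $n_0\le C(R/\varepsilon)^{1/(1-\sigma)}$ such that $d(x_n,y_\mu)\le\varepsilon/4$ whenever $n\ge n_0$ and $\mu_n\le\mu\le\mu_{n+1}$. Both $(x_n)_{n\le n_0}$ and $y|_{[\lambda,\mu_{n_0}]}$ have length at most $CR\log(2R/\varepsilon)$. Therefore
$$N_\varepsilon(x)\le N_{\varepsilon/2}(y|_{[\lambda,\infty)})+C\,\frac R\varepsilon\log\frac{2R}\varepsilon,$$
and the same holds with $x$ and $y|_{[\lambda,\infty)}$ interchanged.

The path $y$ is locally Lipschitz by Lemma 3.1(c), so the choice of tail is immaterial and $\mathfrak p(x)=\mathfrak p(y)$. The bound on $N_\varepsilon(x)$ follows from Theorem 4.1. □

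## 6. Examples and Optimality

In constant curvature, the strict form of Lemma 3.1(b) suffices to place a sequence on a viscosity path.

**Lemma 6.1.** *Let $\mathbb M$ have constant curvature, let $f$ be a weak contraction, and let $p_j\to\bar x$. Suppose that, for every $j$,*
$$\langle\exp_{p_j}^{-1}f(p_j),\exp_{p_j}^{-1}q\rangle<0,\qquad\forall q\in K_j:=\{p_l:l>j\}\cup\{\bar x\}.\tag{6.1}$$
*Then there are a Lipschitz convex function $F$ and numbers $\lambda_j\uparrow\infty$ such that, for $A=\partial F$, the point $\bar x$ solves (3.1) and $y_{\lambda_j}=p_j$.*

*Proof.* Extend the geodesic from $f(p_j)$ through $p_j$. The compact set $K_j$ lies strictly beyond the totally geodesic hyperplane orthogonal to this geodesic at $p_j$. Move the hyperplane slightly forward along the geodesic. This gives a closed convex half-space $H_j\supset K_j$ with $p_j\notin H_j$.

The function $F_j=d(\cdot,H_j)$ is convex and $1$-Lipschitz. Its gradient at $p_j$ is the unit vector pointing to $f(p_j)$. Choose $\varepsilon_j\in(0,1]$ successively, so small that
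$$\varepsilon_jF_j(p_i)\le\varepsilon_iF_i(p_i)\quad(i<j),\qquad\lambda_j:=d(p_j,f(p_j))/\varepsilon_j\ge\lambda_{j-1}+1.$$
Put $F=\sup_j\varepsilon_jF_j$. Then $F\ge0=F(\bar x)$ and $F(p_j)=\varepsilon_jF_j(p_j)$. Hence $\varepsilon_j\nabla F_j(p_j)\in\partial F(p_j)$, which is (3.2) for $p_j$ and $\lambda_j$. By Lemma 3.1, the limit $\bar x$ solves (3.1). □

We regard $\mathbb C^n$ as a real Euclidean space, so that $\langle\mathrm iu,u'\rangle=\operatorname{Im}(\bar u\cdot u')$. Inequality (6.2) below is the cone condition defining vertical curves in a Heisenberg group. Antonelli and Young [3] constructed such curves of Hausdorff dimension greater than $2$ in the first Heisenberg group. We need the exact relation between the cone and the exponent. To obtain it, we distribute scales cyclically among the coordinates, as in Assouad's embedding [4].

**Lemma 6.2.** *Let $0<\alpha<1$, $\theta=\pi\alpha/2$ and $0<\gamma<\tan\theta$. There are $n$, $C$ and continuous maps $u:[-1,0]\to\mathbb C^n$ and $g:[-1,0]\to\mathbb R$, vanishing at $0$, such that for $s<t$,*
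$$C^{-1}(t-s)^\alpha\le\|u_t-u_s\|^2\le C(t-s)^\alpha,$$
$$\frac\gamma2\|u_t-u_s\|^2\le g_t-g_s+\langle\mathrm iu_s,u_t\rangle\le C\|u_t-u_s\|^2.\tag{6.2}$$

*Proof.* For $\rho>0$ and $j\in\mathbb Z$, put
$$\xi_j=e^{j\rho},\qquad\phi_j(t)=\sqrt\rho\,\xi_j^{-\alpha/2}(e^{\mathrm i\xi_jt}-1),\qquad u_t=\sum_j\phi_j(t)\,\mathbf e_{j\bmod n},$$
where $\mathbf e_0,\dots,\mathbf e_{n-1}$ is the standard basis. The series converges uniformly. With $\Delta=t-s$, define
$$X^{jl}_{st}=\int_s^t\overline{(\phi_j(r)-\phi_j(s))}\,\phi_l'(r)\,dr\quad(j\ne l),\qquad X^{jj}_{st}=\rho\,\xi_j^{-\alpha}(1-e^{\mathrm i\xi_j\Delta}).$$
The diagonal term differs from the corresponding integral by $\mathrm i\rho\,\xi_j^{1-\alpha}\Delta$, which is purely imaginary and additive over intervals. Therefore, for all $j,l$ and $r\le s\le t$,
$$X^{jl}_{rt}-X^{jl}_{rs}-X^{jl}_{st}=\overline{(\phi_j(s)-\phi_j(r))}\,(\phi_l(t)-\phi_l(s)),\tag{6.3}$$
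$$X^{jl}_{st}+\overline{X^{lj}_{st}}=\overline{(\phi_j(t)-\phi_j(s))}\,(\phi_l(t)-\phi_l(s)).\tag{6.4}$$

The quantity $\Delta^{-\alpha}\sum_jX^{jj}_{st}$ is a Riemann sum of mesh $\rho$ for $x\mapsto e^{-\alpha x}(1-e^{\mathrm ie^x})$. This function is continuous and decays exponentially at both ends. As $\rho\to0$, the sum therefore tends, uniformly in $\Delta$, to
$$\int_0^\infty(1-e^{\mathrm i\xi})\,\xi^{-1-\alpha}\,d\xi=Ge^{-\mathrm i\theta},\qquad G=\Gamma(1-\alpha)/\alpha.$$

For the other terms, suppose that $\xi'\le\xi/2$. Then
$$\Big|\int_s^t(e^{-\mathrm i\xi r}-e^{-\mathrm i\xi s})\,\xi'e^{\mathrm i\xi'r}dr\Big|\le4\min\{1,\xi\Delta\}\min\{1,\xi'\Delta\}.$$
To see this, bound the integrand when $\xi'\Delta\le1$, and integrate explicitly otherwise. Identity (6.4) handles the opposite order of the frequencies. With $x_j=\log(\xi_j\Delta)$, we get
$$|X^{jl}_{st}|\le8\rho\,\Delta^\alpha e^{-\alpha(|x_j|+|x_l|)/2}\qquad\text{if }|j-l|\rho\ge\log2.$$
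Since $|x_j|+|x_l|\ge|j-l|\rho$, for large $n$ the sum of these bounds over $|j-l|\ge n$ is at most $C(\rho,\alpha)e^{-\alpha n\rho/4}\Delta^\alpha$.

Put $X_{st}=\sum_{j\equiv l\ (\mathrm{mod}\ n)}X^{jl}_{st}$. Choosing $\rho$ small and then $n$ large makes $\Delta^{-\alpha}X_{st}$ uniformly as close to $Ge^{-\mathrm i\theta}$ as we wish. Let $g_t=\operatorname{Im}X_{t0}$. Summing (6.4), and summing (6.3) for the triple $(s,t,0)$, gives
$$\operatorname{Re}X_{st}=\tfrac12\|u_t-u_s\|^2,\qquad-\operatorname{Im}X_{st}=g_t-g_s+\langle\mathrm iu_s,u_t\rangle.$$
Since $\gamma<\tan\theta$, all assertions follow. □

**Theorem 6.3.** *Let $0<k<1$, $\kappa\ge0$, $\delta>0$ and $1\le p<\pi/\arccos(k/\cosh\kappa\delta)$. There are a finite-dimensional Hadamard manifold of constant curvature $-\kappa^2$, a smooth $k$-contraction $f$ and a Lipschitz convex function $F$ with the following properties. For $A=\partial F$, the solution of (3.1) satisfies $d(\bar x,f(\bar x))=\delta$, and every tail of the viscosity path has infinite $p$-variation.*

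*Proof.* Choose $\alpha\in(0,1)$ such that $\alpha p<2$ and $\cos\theta<k\tau/h$, where $\theta=\pi\alpha/2$. Write
$$h-k\tau e^{-\mathrm i\theta}=a+\mathrm ib.$$
Then $a,b>0$, and $\cos\theta<k\tau/h$ is equivalent to $a/b<\tan\theta$. Fix $\gamma\in(a/b,\tan\theta)$ and take $n,u,g$ from Lemma 6.2.

Let $\mathbb M$ have curvature $-\kappa^2$ and dimension $2n+1$. Fix $\bar x$, identify $T_{\bar x}\mathbb M$ isometrically with $\mathbb C^n\oplus\mathbb Re$, and let $q=\exp_{\bar x}(-\delta e)$. With $\mathcal P$ as in Lemma 2.1 and $U=e^{-\mathrm i\theta}\oplus1$, define
$$f(x)=\exp_q\big(k\,\mathcal PU\exp_{\bar x}^{-1}x\big).$$
This is an isometry followed by the geodesic homothety of ratio $k$ about $q$. So $f$ is a $k$-contraction.

Consider the smooth field $B(x)=-\exp_x^{-1}f(x)$ and its dual $1$-form $\vartheta$. By Lemma 2.1,
$$B(\bar x)=\delta e,\qquad\nabla B(\bar x)=H-kT\mathcal PU=(a+\mathrm ib)\oplus(1-k).$$
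Thus $\vartheta$ and $d\vartheta$ at $\bar x$ agree with $\vartheta_0$ and $d\vartheta_0$ at the origin, where
$$\vartheta_0=\delta\,dv+b\langle\mathrm iu,du\rangle,\qquad(u,v)\in\mathbb C^n\times\mathbb R.$$

Since $b\ne0$, both are contact forms near these points. By Darboux's theorem [8, Theorem 2.5.1], any two contact forms in the same dimension are locally related by a diffeomorphism. Hence $\vartheta=\vartheta_0$ in some chart centered at $\bar x$. The differential of the chart at $\bar x$ is a linear symplectic map of $\mathbb C^n$, extended by the identity on $\mathbb Re$. Such maps preserve $\vartheta_0$, so we may assume that this differential is the identity.

Let $x=(u,v)$ and $x'=(u',v')$ be points of the chart, and put $\Delta=x'-x$. In terms of the Christoffel symbols,
$$\exp_x^{-1}x'=\Delta+\tfrac12\Gamma_x(\Delta,\Delta)+O(\|\Delta\|^3).$$
The coordinate derivative of $\vartheta_0$ is skew, so $\langle\nabla_\Delta B,\Delta\rangle=-\vartheta_x(\Gamma_x(\Delta,\Delta))$. Hence, as $x,x'\to\bar x$,
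$$\langle B(x),\exp_x^{-1}x'\rangle=\delta(v'-v)+b\langle\mathrm iu,u'\rangle-\frac a2\|u'-u\|^2-\frac{1-k}2(v'-v)^2+o(\|\Delta\|^2).\tag{6.5}$$

For $t\le0$ near $0$, let $P_t$ be the point with coordinates $(u_t,bg_t/\delta)$. By (6.2),
$$|g_t-g_s|\le C\|u_t-u_s\|^2+\|u_s\|\|u_t-u_s\|=o(\|u_t-u_s\|)$$
as $s,t\to0$. So (6.2) and (6.5) give, for $s<t\le0$ near $0$,
$$\langle B(P_s),\exp_{P_s}^{-1}P_t\rangle\ge\tfrac12\big(b\gamma-a-o(1)\big)\|u_t-u_s\|^2>0.$$

Therefore the points $p_j=P_{-1/\log j}$, for large $j$, satisfy (6.1). Moreover, $d^p(p_j,p_{j+1})$ is comparable to $(j\log^2j)^{-\alpha p/2}$, whose sum diverges. Lemma 6.1 completes the proof. □

Contractions are weak contractions. Letting $k\uparrow1$ in Theorem 6.3 thus shows that $\pi/\arctan\sinh\kappa\delta$ is the best dimension-free bound in Corollary 4.7. By Theorem 5.1, $\pi/\arccos(k/\cosh\kappa\delta)$ is also the best dimension-free bound for the explicit method (5.1) when $0<k<1$.

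The last example shows that Corollary 4.7 fails without negative curvature.

**Example 6.4.** Let $\mathbb M=\mathbb R^2$. Choose an odd $C^1$ function $\beta$ such that $\beta(u)=e^{-2/u}$ for small $u>0$, $0<\beta'(u)\le1$ for $u\ne0$, and $\beta'=1$ outside a bounded interval. Put
$$f(u,v)=(u-\beta(u),-1),\qquad\omega(t)=\max_u\int_u^{u+t}(1-\beta'(r))\,dr.$$
The function $\omega$ is bounded, nondecreasing and $1$-Lipschitz, and $\omega(t)<t$ for $t>0$. Hence $f$ is a weak contraction with $\psi(t)=t-\omega(t)$.

Let $\bar x=0$ and $p_j=((-1)^j/\log j,\,-1/j)$. For large $j$ we have $p_j-f(p_j)=((-1)^jj^{-2},\,1-1/j)$. So, for all $q\in K_j$,
$$\langle p_j-f(p_j),q-p_j\rangle\ge\frac{1-1/j}{j(j+1)}-\frac2{j^2\log j}>0.$$
By Lemma 6.1, a viscosity path passes through these points in order. Since $d(p_j,p_{j+1})\ge1/\log j$, every tail of this path has infinite $p$-variation for every finite $p$.
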